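\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Three Parameters Decide, up to Ties, Whether Some Polar Kernel Orders the Information Sets of Two B-DMCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the information set of a polar code for a binary-input discrete memoryless channel $V$ is contained in the one for another channel $W$, with uniform inputs and a binary kernel that may be chosen. Up to ties, the answer depends on three numbers: the symmetric capacity $I$, the Bhattacharyya parameter $Z$, and the second moment $M$ of the posterior bias. If $W$ is worse than $V$ in one of them, the inclusion fails on a positive fraction of the indices for every polarizing kernel. Conversely, for every $\gamma>0$, one fixed kernel built from Ar{\i}kan's transform gives exact inclusion, at every block-length it generates, for all pairs in which $W$ is better by at least $\gamma$ in all three. We also settle the tie in capacity: two channels of equal symmetric capacity share a polar code achieving it under successive cancellation only if their symmetrized versions are equivalent. Ties in $M$ or $Z$ are left open, and we give no bound on the size of the kernel. Applications to non-stationary channels and to quantum polar codes follow.
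\end{abstract}

\begin{IEEEkeywords}
Polar coding, information sets, partial orders, polarization kernels, compound channels, non-stationary memoryless channels.
\end{IEEEkeywords}

\section{Introduction}
Let us recall how the channel enters the design of a polar code. A \emph{kernel} is an invertible $\ell\times\ell$ matrix $G$ over $\fF_2$. Take $U$ uniform on $\fF_2^\ell$, and send $X=UG$ through $\ell$ independent copies of a binary-input discrete memoryless channel (B-DMC) $W$, with output $Y$. This creates the synthetic channels
\[
W^{(i)}:U_i\to(Y,U_1^{i-1}),\qquad i=1,\dots,\ell .
\]
The same definition applies to $\ell$ different channels. Ar{\i}kan's kernel $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ creates the familiar $W^-$ and $W^+$ \cite{arikan}. A kernel is \emph{polarizing} if none of its column permutations is upper triangular. When such a kernel is applied recursively, the fractions of almost perfect and almost useless synthetic channels tend to $I(W)$ and $1-I(W)$, where $I(W)$ is the symmetric capacity \cite{ksu}. The indices of the good channels at block-length $N$ form the information set $\cA_N(W)$.

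A designer who must serve two channels $V$ and $W$ with successive cancellation decoding can use only $\cA_N(V)\cap\cA_N(W)$, even if the decoder knows the channel. Nothing is lost when $\cA_N(V)\subseteq\cA_N(W)$. For the kernel $F$, Ar{\i}kan noted that this holds when $V$ is degraded with respect to $W$, and when $V$ is an erasure channel with a larger Bhattacharyya parameter. Alsan \cite{alsan} weakened degradation to the symmetric convex ordering. Sutter and Renes \cite{sr}, and \c{S}a\c{s}o\u{g}lu and Wang \cite{sw}, showed that the less noisy ordering suffices as well. On the negative side, Hassani, Korada and Urbanke \cite{hku} showed that the binary erasure channel (BEC) and the binary symmetric channel (BSC) of capacity $1/2$ have different information sets. Renes, Sutter and Hassani \cite{rsh} gave sufficient tests for inclusion and for its failure.

These results leave two questions. Which obstacles to the inclusion belong to the channels, and which belong only to the kernel $F$? And is the example of \cite{hku} an exception or the rule? We will show that, apart from ties, exactly three obstacles belong to the channels, and that the example is the rule.

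\section{Overview of the Results}
We use the parameters of \cite{alsan}. Let
\[
\Delta_W(y)=\frac{W(y|0)-W(y|1)}{W(y|0)+W(y|1)},\qquad T_f(W)=\E[f(\Delta_W)],
\]
where the output has the law $q_W(y)=\frac12(W(y|0)+W(y|1))$. The symmetric convex ordering asks that $T_f(V)\le T_f(W)$ for all even convex $f$. We call two channels \emph{equivalent}, written $V\simeq W$, if $|\Delta_V|$ and $|\Delta_W|$ have the same law. This says that their symmetrized versions are degraded with respect to each other. With $h$ the binary entropy function, our three parameters are
\[
M(W)=\E[\Delta_W^2],\qquad I(W)=\E\Bigl[1-h\Bigl(\frac{1+\Delta_W}{2}\Bigr)\Bigr],\qquad Z(W)=\E\Bigl[\sqrt{1-\Delta_W^2}\Bigr].
\]
They satisfy the standard inequalities
\begin{equation}\label{eq:basic}
M/2\le 1-Z\le I\le M,\qquad Z^2\le 1-M .
\end{equation}

A \emph{scheme} is a sequence of kernels, all but finitely many of which equal one polarizing kernel. Its first $n$ kernels, applied in turn, synthesize channels $W^s$ with $s=(i_1,\dots,i_n)$. The block-length $N$ is the product of their sizes. As in \cite{alsan}, put
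\[
\cA_N^{f,\epsilon}(W)=\{s:T_f(W^s)\ge1-\epsilon\}.
\]
For definiteness, let $\cA_N(W)=\{s:Z(W^s)\le1/2\}$. Let $\mathcal F_0$ be the class of functions with $1-\sqrt{1-\delta^2}\le f(\delta)\le\delta^2$. It contains the three functions that give $M$, $I$ and $1-Z$.

\begin{definition}
A scheme \emph{nests} $V$ in $W$ if $\liminf_{N}|\cA_N(V)\setminus\cA_N(W)|/N=0$. It nests $V$ in $W$ \emph{exactly} if $\cA_N^{f,\epsilon}(V)\subseteq\cA_N^{f,\epsilon}(W)$ for all $n\ge1$, all $f\in\mathcal F_0$ and all $\epsilon\in(0,1)$.
\end{definition}

Our converse assumes only the weaker notion, and our construction gives the stronger one. Theorem \ref{thm:nec} in Section \ref{sec:nec} shows that, if any scheme nests $V$ in $W$, then
\begin{equation}\label{eq:three}
M(V)\le M(W),\qquad I(V)\le I(W),\qquad Z(V)\ge Z(W),
\end{equation}
and that equal capacities then force $V\simeq W$. Theorem \ref{thm:suf} in Section \ref{sec:suf} shows that, if the three inequalities are strict, the powers of a single kernel nest $V$ in $W$ exactly. This kernel depends only on a lower bound for the three gaps.

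Each parameter governs one part of the decoding order. The first synthetic channels are long parity checks, which are compared by $M$. The last ones are long repetitions, which are compared by $Z$. We show that every defect in between can be repaired out of a surplus of capacity.

Section \ref{sec:expl} explains why the kernel has to change: with $F$, no ordering defined by parameters $T_f$ can nest more pairs than the less noisy ordering of the symmetrized channels. Section \ref{sec:app} treats compound, non-stationary and quantum channels, and Section \ref{sec:final} relates the proofs to earlier work.

\section{Three Conditions that No Kernel Can Avoid}\label{sec:nec}
We may assume throughout that all channels are symmetric. Indeed, replacing $W$ by its symmetrized version $(y,z|x)\mapsto\frac12W(y|x+z)$ adds a known uniform vector to $X$, and hence to $U$. This leaves the law of $|\Delta|$ unchanged for every synthetic channel.

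Write $W_1\boxplus W_2$ and $W_1\circledast W_2$ for the first and second channels that $F$ synthesizes from $W_1$ and $W_2$. Up to equivalence, $W_1\boxplus\dots\boxplus W_d$ is the channel seen by the parity of $d$ uniform bits, and $W_1\circledast\dots\circledast W_e$ is the channel seen by a bit repeated $e$ times. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:elem}
With $M_t=M(W_t)$ and $Z_t=Z(W_t)$,
\begin{align}
M(W_1\boxplus W_2)&=M_1M_2,& 1-Z(W_1\boxplus W_2)&\ge(1-Z_1)(1-Z_2),\label{eq:minus}\\
Z(W_1\circledast W_2)&=Z_1Z_2,& 1-M(W_1\circledast W_2)&\ge(1-M_1)(1-M_2).\label{eq:plus}
\end{align}
If $Z_t\ge\zeta>0$ for $t=1,\dots,E$, then
\begin{equation}\label{eq:rep}
1-M(W_1\circledast\dots\circledast W_E)\ge\zeta^E\exp\bigl(-\sqrt{2E/\zeta}\bigr).
\end{equation}
\end{lemma}

Every kernel contains a parity check and a repetition. To locate them, let $g_i$ be the rows of $G$ and $h_i$ the columns of $G^{-1}$, so that $U_i=\langle X,h_i\rangle$. A \emph{coordinate subspace} $\fF_2^J$ consists of all vectors supported on a set $J$.

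\begin{lemma}\label{lem:edge}
Apply a kernel $G$ to channels $W_1,\dots,W_\ell$.
\begin{enumerate}
\item[(a)] If $h_1,\dots,h_{i-1}$ span $\fF_2^J$, then $W^{(i)}$ is equivalent to the $\boxplus$ of the channels indexed by $\operatorname{supp}h_i\setminus J$. This always applies to $i=1$.
\item[(b)] If $g_{i+1},\dots,g_\ell$ span $\fF_2^J$, then $W^{(i)}$ is equivalent to the $\circledast$ of the channels indexed by $\operatorname{supp}g_i\setminus J$. This always applies to $i=\ell$.
\item[(c)] If $G$ is polarizing, each of (a) and (b) occurs for some $i$ with at least two channels.
\item[(d)] For every $i$, $M(W^{(i)})\ge\prod_tM(W_t)$ and $1-M(W^{(i)})\ge\prod_t(1-M(W_t))$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), knowing $U_1^{i-1}$ is the same as knowing $X_J$, and $U_i$ is a known bit plus the stated parity. In (b), $X_J$ is masked by uniform bits, while outside $J$ the word $X$ equals $U_ig_i$ plus a known vector.

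The spans of $h_1,\dots,h_i$ and of $g_{i+1},\dots,g_\ell$ are orthogonal complements. They are coordinate subspaces for all $i$ precisely when a column permutation of $G$ is upper triangular. For (c), take in (a) the least $i$ for which $h_1,\dots,h_i$ do not span a coordinate subspace. Take in (b) the greatest $i$ for which $g_i,\dots,g_\ell$ do not.

For (d), note that $M(W^{(i)})$ is the second moment of a conditional expectation of $(-1)^{U_i}$, so it grows with the conditioning. Dropping $U_1^{i-1}$ leaves the parity check on $\operatorname{supp}h_i$. Adding $U_{i+1}^\ell$ gives the repetition on $\operatorname{supp}g_i$. Now use \eqref{eq:minus} and \eqref{eq:plus}.
\end{proof}

\begin{theorem}\label{thm:nec}
If some scheme nests $V$ in $W$, then \eqref{eq:three} holds. If in addition $I(V)=I(W)$, then $V\simeq W$.
\end{theorem}
\begin{proof}
Fix an index $s$ at a stage of block-length $N_0$. By polarization, the fractions of its descendants that lie in $\cA_N(V)$ and $\cA_N(W)$ tend to $I(V^s)$ and $I(W^s)$. Hence
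\[
\liminf_N\frac{|\cA_N(V)\setminus\cA_N(W)|}{N}\ge\frac{I(V^s)-I(W^s)}{N_0},
\]
and nesting gives
\begin{equation}\label{eq:all}
I(V^s)\le I(W^s)\quad\text{for all }s .
\end{equation}
The empty index gives $I(V)\le I(W)$.

By Lemma \ref{lem:edge}, there are indices at which the synthetic channels are equivalent to $V^{\boxplus D}$ and $W^{\boxplus D}$, with $D$ arbitrarily large. Put $m_k(W)=\E[\Delta_W^{2k}]$, which is nonincreasing in $k$. The power series of the binary entropy gives
\begin{equation}\label{eq:series}
I(W^{\boxplus D})=\sum_{k\ge1}c_k\,m_k(W)^D,\qquad c_k=\frac1{2k(2k-1)\ln2},\qquad\sum_kc_k=1 .
\end{equation}
Thus \eqref{eq:all} implies $c_1M(V)^D\le M(W)^D$, and letting $D\to\infty$ yields $M(V)\le M(W)$.

Likewise, some indices give $V^{\circledast E}$ and $W^{\circledast E}$, with $E$ arbitrarily large. We may assume $Z(W)>0$. Then \eqref{eq:rep}, \eqref{eq:basic} and \eqref{eq:all} give
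\[
Z(W)^E\exp\bigl(-\sqrt{2E/Z(W)}\bigr)\le1-I(W^{\circledast E})\le1-I(V^{\circledast E})\le Z(V)^E .
\]
Letting $E\to\infty$ yields $Z(W)\le Z(V)$.

Finally, let $I(V)=I(W)$. Every kernel conserves the average capacity, so \eqref{eq:all} holds with equality for all $s$. Suppose the even moments of the two channels differ, first at order $k$. The equalities are symmetric in $V$ and $W$, so we may take $m_k(W)>m_k(V)$. Cancelling the first $k-1$ terms in \eqref{eq:series} gives
\[
c_k\,m_k(W)^D\le\sum_{j\ge k}c_j\,m_j(W)^D=\sum_{j\ge k}c_j\,m_j(V)^D\le m_k(V)^D .
\]
This fails for large $D$. So the bounded variables $\Delta_V^2$ and $\Delta_W^2$ have the same moments, and therefore the same law.
\end{proof}

\section{A Kernel that Orders the Information Sets}\label{sec:suf}
Call a pair $(V,W)$ \emph{separated} if $M(V)\le1-Z(W)$. For such a pair and every $f\in\mathcal F_0$,
\begin{equation}\label{eq:sep}
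T_f(V)\le M(V)\le1-Z(W)\le T_f(W).
\end{equation}
We will build a kernel all of whose synthetic pairs are separated.

\subsection{Networks and Labels}
\begin{definition}
Let kernels $G_1,\dots,G_B$, called \emph{blocks}, act on disjoint sets of channel uses, and let $U_{b,i}$ be the $i$th input of block $b$. A \emph{schedule} is a partition of the indices $(b,i)$ into \emph{rounds} $S_1,\dots,S_T$ such that $(b,i)$ is always in a strictly earlier round than $(b,i+1)$. Given \emph{round kernels} $H_t$ of size $|S_t|$, the \emph{composite} is the kernel with input $(U'_1,\dots,U'_T)$, $U'_t\in\fF_2^{|S_t|}$, which feeds the blocks with
\[
(U_{b,i})_{(b,i)\in S_t}=U'_tH_t .
\]
The members of a round may be listed in any fixed order. A \emph{network} is a kernel obtained from $[1]$ and $F$ by forming composites finitely many times.
\end{definition}

\begin{lemma}\label{lem:comp}
The synthetic channels of a composite in round $t$ are equivalent to those that $H_t$ synthesizes from independent copies of the channels $W_b^{(i)}$, $(b,i)\in S_t$. Here $W_b^{(i)}$ is the $i$th synthetic channel of block $b$.
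\end{lemma}
\begin{proof}
Knowing $U'_1,\dots,U'_{t-1}$ is the same as knowing the bits $U_{b,i}$ of the earlier rounds. For a block with $(b,i)\in S_t$, these are exactly its first $i-1$ inputs. Distinct members of $S_t$ lie in distinct blocks, and the blocks are independent. The blocks that do not meet $S_t$ carry no information about $U'_t$.
\end{proof}

Consequently, each synthetic channel of a network is given by a formula in $\boxplus$ and $\circledast$ that involves each channel use at most once. An ordinary Ar{\i}kan stage is a special composite: take two copies of a kernel, the rounds $\{(1,i),(2,i)\}$, and $H_i=F$.

A \emph{label} is a point $x=(v,w)\in[0,1]^2$, and its \emph{gain} is $\Gamma(x)=w-v$. It is \emph{admissible} if $v<1$ and $w>0$. A pair $(V,W)$ \emph{fits} $x$ if $M(V)\le v$ and $1-Z(W)\ge w$. Define
\[
x\boxplus x'=(vv',\,ww'),\qquad x\circledast x'=(v+v'-vv',\,w+w'-ww').
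\]
Each coordinate evolves like the capacity of an erasure channel. Through its formulas, a network turns a list of \emph{channel labels} into a list of \emph{synthesized labels}. Three facts follow by induction.
\begin{itemize}
\item The total gain is conserved.
\item If all channel labels have nonnegative gain, so do all synthesized labels.
\item If the channel pairs fit their labels, so do the synthetic pairs, by \eqref{eq:minus} and \eqref{eq:plus}.
\end{itemize}
In particular, a network applied to separated pairs synthesizes only separated pairs.

\subsection{Spending a Surplus of Gain}
We write lists of labels as formal sums, and allow nonnegative rational coefficients. A list is \emph{solvable} if some positive integer multiple of it is the list of channel labels of a network whose synthesized labels all have nonnegative gain.

Sums and positive rational multiples of solvable lists are solvable, and so is a single label of nonnegative gain. A list also stays solvable if we lower a coordinate $v$ or raise a coordinate $w$, because the two operations are monotone.

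\begin{lemma}\label{lem:rule}
Attach labels to the indices of some blocks. Suppose there is a schedule in which the labels of each round form a solvable list. Then, for some $L$, a composite of $L$ copies of these blocks, with networks as round kernels, synthesizes only labels of nonnegative gain. In particular, if the blocks are networks carrying their own synthesized labels, the list of all their channel labels is solvable.
\end{lemma}
\begin{proof}
Let $L$ be a common multiple of the multiplicities that the rounds require. Take $L$ copies of all the blocks, and merge the $L$ copies of each round. This is again a schedule, and each merged round has the required network.
\end{proof}

The next lemma is the core of the construction. One very good label can repair one bad label. Most of its gain survives the repair and can be used again.

\begin{lemma}\label{lem:solv}
Every finite list of admissible labels with positive total gain is solvable.
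\end{lemma}
\begin{proof}
Fix an admissible label $x=(v,w)$ with deficit $d=v-w>0$, and put $r_\epsilon=(\epsilon,1-\epsilon)$. The labels $y^-=x\boxplus r_\epsilon$ and $y^+=x\circledast r_\epsilon$ have gains
\begin{equation}\label{eq:repair}
\Gamma(y^-)=w(1-\epsilon)-v\epsilon,\qquad\Gamma(y^+)=(1-v)(1-\epsilon)-(1-w)\epsilon .
\end{equation}
Both are positive for small $\epsilon$, and their sum is $1-d-2\epsilon$.

Let $\theta^*$ be the infimum of the rational $\theta>0$ such that $x+\theta r_\epsilon$ is solvable for some $\epsilon\in(0,1/2)$. Every rational $\theta>\theta^*$ has this property, and \eqref{eq:repair} shows that $\theta^*\le1$.

\emph{Step 1. If $y$ is a label and $a,b>0$ are rational with $a\Gamma(y)>b\theta^*$, then $ay+bx$ is solvable.}

Choose a rational $\theta$ with $\theta^*<\theta<a\Gamma(y)/b$, and choose $\epsilon$ such that $x+\theta r_\epsilon$ is solvable. Apply $n$ Ar{\i}kan stages to $N=2^n$ copies of $y=(v_0,w_0)$. All synthesized labels have nonnegative gain. Call one of them \emph{strong} if its first coordinate is at most $\epsilon$ and its second is at least $1-\epsilon$.

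By the polarization of erasure channels, the fraction with first coordinate above $\epsilon$ tends to $v_0$. The fraction with second coordinate at least $1-\epsilon$ tends to $w_0$. So, for large $n$, the number $k$ of strong labels satisfies $k/N\ge\theta b/a$.

After clearing denominators, take $a/N$ copies of this block and $b$ blocks of size one labelled $x$. Round $i$ consists of index $i$ of every large block. If that index is strong, add $b/k$ of the small blocks to the round. Such a round has at least $\theta$ strong labels for each copy of $x$, so it is solvable. The other rounds contain only nonnegative gains. Lemma \ref{lem:rule} completes the step.

\emph{Step 2. We have $\theta^*\le d$.}

Suppose that $\theta^*>d$, so that $\theta^*(1-d)>\theta^*(1-\theta^*)$. Choose a rational $\theta\in(0,\theta^*)$ close to $\theta^*$, and a small $\epsilon$, such that both gains in \eqref{eq:repair} are positive and
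\[
\theta(1-d-2\epsilon)>\theta^*(1-\theta).
\]
We can then write $1-\theta=b^-+b^+$ with positive rational $b^\pm$ satisfying $\theta\,\Gamma(y^\pm)>b^\pm\theta^*$.

Starting from the list $x+\theta r_\epsilon$, apply $F$ to $\theta$ pairs $(x,r_\epsilon)$. Keep the remaining $1-\theta$ copies of $x$ as blocks of size one. Schedule two rounds, with labels $\theta y^-+b^-x$ and $\theta y^++b^+x$. Both are solvable by Step 1. By Lemma \ref{lem:rule}, $x+\theta r_\epsilon$ is solvable, which contradicts $\theta<\theta^*$.

\emph{Step 3. General lists.}

Set aside the labels of zero gain. Let the $y_i$ be the labels of positive gain and the $x_j$ those with deficits $d_j>0$. If there are no $x_j$, we are done. Otherwise, the numbers $a_j=d_j/\sum_kd_k$ and $b_i=\Gamma(y_i)/\sum_k\Gamma(y_k)$ satisfy $a_j\Gamma(y_i)>b_id_j$ for all $i$ and $j$. These inequalities persist for nearby rational values with $\sum_ja_j=\sum_ib_i=1$. The list is then the sum of the lists $a_jy_i+b_ix_j$, each of which is solvable by Steps 1 and 2.
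\end{proof}

\subsection{A Staircase with No Loss at Its Ends}
Lemma \ref{lem:solv} needs independent channels, and the synthetic channels of one block are not independent. We therefore stagger many blocks, as in the staircase of Hassani and Urbanke \cite{hu}. The incomplete rounds at the two ends must also be solved. This is where the first and last indices matter.

\begin{lemma}\label{lem:stair}
Let the indices of a kernel $G$ of size $N\ge2$ carry admissible labels $x_1,\dots,x_N$ with
\[
\Gamma(x_1)>0,\qquad\Gamma(x_N)>0,\qquad\sum_i\Gamma(x_i)>1 .
\]
Then some composite of copies of $G$, with networks as round kernels, synthesizes only labels of nonnegative gain.
\end{lemma}
\begin{proof}
Choose an integer $K$ with $K\min\{\Gamma(x_1),\Gamma(x_N)\}>N$, and put $T=N+K(N-1)(N-2)$. Take $T$ main copies of $G$, and place index $i$ of copy $b$ in round $b+i-1$. Each of the rounds $N,\dots,T$ now contains every label once. The first $N-1$ rounds and the last $N-1$ rounds each contain fewer than $N$ labels.

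Take $K(N-1)$ extra copies of $G$. Put $K$ of their first indices in each of the first $N-1$ rounds, and $K$ of their last indices in each of the last $N-1$ rounds. Put their remaining $K(N-1)(N-2)$ indices, in order, into the rounds $N,\dots,T$, at most one per round. This is a schedule.

Every gain is at least $-1$. So each round at either end has total gain greater than $N-(N-1)$, and each round in between has total gain at least $\sum_i\Gamma(x_i)-1>0$. Lemmas \ref{lem:solv} and \ref{lem:rule} finish the proof.
\end{proof}

\subsection{The Main Theorem}
We state the next step for classes of channels, since Section \ref{sec:app} needs that form. Given nonempty classes $\cV$ and $\cW$, the \emph{worst-case labels} of a kernel are
\[
x_i=\bigl(\sup M(V^{(i)}),\ \inf(1-Z(W^{(i)}))\bigr).
\]
The supremum and the infimum run over all assignments of members of $\cV$, respectively $\cW$, to the channel uses. Let $G[n]$ denote a kernel $G$ followed by $n$ Ar{\i}kan stages.

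\begin{proposition}\label{prop:class}
Suppose that
\[
\mu:=\sup_{\cV}M<\mu':=\inf_{\cW}M,\qquad\zeta:=\inf_{\cV}Z>\zeta':=\sup_{\cW}Z .
\]
Suppose also that the worst-case labels of $G[n]$ have total gain greater than $1$ for all large $n$. Then, for some $n$, a composite of copies of $G[n]$, with networks as round kernels, synthesizes only separated pairs, for all assignments from $\cV$ and $\cW$.
\end{proposition}
\begin{proof}
Let $N$ be the size of $G[n]$, and let $x_i=(v_i,w_i)$ be its worst-case labels. Lemma \ref{lem:edge}(d) and \eqref{eq:basic} give $w_i\ge(\mu')^N/2>0$ and $1-v_i\ge\zeta^{2N}>0$. So the labels are admissible.

By Lemma \ref{lem:edge}, the first synthetic channel is a $\boxplus$ of $D\ge2^n$ channels, and the last is a $\circledast$ of $E\ge2^n$ channels. Lemma \ref{lem:elem} and \eqref{eq:basic} give
\[
\Gamma(x_1)\ge\tfrac12(\mu')^D-\mu^D,\qquad\Gamma(x_N)\ge\zeta^E\exp\bigl(-\sqrt{2E/\zeta}\bigr)-(\zeta')^E .
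\]
Both are positive for large $n$, so Lemma \ref{lem:stair} applies. In every copy of $G[n]$, the $i$th synthetic pair fits $x_i$. By Lemma \ref{lem:comp}, every synthetic pair of the composite fits a label of nonnegative gain, and is therefore separated.
\end{proof}

\begin{theorem}\label{thm:suf}
For every $\gamma>0$ there is a polarizing network $G_\gamma$ with the following property. If two B-DMCs satisfy
\begin{equation}\label{eq:margin}
M(W)-M(V)\ge\gamma,\qquad I(W)-I(V)\ge\gamma,\qquad Z(V)-Z(W)\ge\gamma,
\end{equation}
then both schemes $(G_\gamma,G_\gamma,\dots)$ and $(G_\gamma,F,F,\dots)$ nest $V$ in $W$ exactly.
\end{theorem}
\begin{proof}
We first treat finitely many pairs, each satisfying \eqref{eq:three} strictly. Start with $G=[1]$ and process the pairs one at a time. For the current pair $(V,W)$, take $\cV=\{V\}$ and $\cW=\{W\}$. By polarization, the average of $M(V^{(i)})$ over the indices of $G[n]$ tends to $I(V)$, and the average of $1-Z(W^{(i)})$ tends to $I(W)$. So the total gain tends to infinity.

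Replace $G$ by the network that Proposition \ref{prop:class} provides. It separates all synthetic pairs of $(V,W)$. It still does so for the pairs processed earlier, since we have only applied networks to synthetic channels of copies of the old $G$. At the end, append one more Ar{\i}kan stage. The first column of the inverse then has weight at least two, so the network is polarizing.

Next, we reduce \eqref{eq:margin} to finitely many pairs. Let $\varphi$ be the quantile function of $|\Delta|$ for some channel, and fix an integer $k$. On each interval $((j-1)/k,j/k)$, $j=1,\dots,k$, set
\[
\overline\varphi=\lceil k\sup\varphi\rceil/k,\qquad\underline\varphi=\lfloor k\inf\varphi\rfloor/k .
\]
Then $\underline\varphi\le\varphi\le\overline\varphi$ and $\int_0^1(\overline\varphi-\underline\varphi)\le3/k$. Both functions describe mixtures of $k$ BSCs, with the component known to the receiver, and there are finitely many such mixtures.

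By uniform continuity, we can choose $k$ so that these roundings change each of $M$, $I$ and $Z$ by less than $\gamma/2$, for every channel. Let $G_\gamma$ be the network built above for all pairs of rounded channels that satisfy \eqref{eq:three} strictly.

Given \eqref{eq:margin}, round $V$ up to $\overline V$ and $W$ down to $\underline W$. Then $(\overline V,\underline W)$ is one of these pairs. In the symmetric convex ordering, $V$ lies below $\overline V$ and $\underline W$ lies below $W$. That ordering is preserved by $\boxplus$ and $\circledast$ \cite[Theorem 1]{alsan}. Hence, for every index of $G_\gamma$,
\[
M(V^{(i)})\le M(\overline V^{(i)})\le1-Z(\underline W^{(i)})\le1-Z(W^{(i)}).
\]
All later kernels in the two schemes are networks. So $(V^s,W^s)$ is separated for every nonempty $s$, and \eqref{eq:sep} gives exact nesting.
\end{proof}

In particular, $Z(W^s)\le Z(V^s)$ for every index. The usual union bound on the error probability of a code designed for $V$ therefore remains valid over $W$, when the decoder knows $W$. Since the kernel is fixed, encoding and decoding take $O(N\log N)$ operations.

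\section{Exploration}\label{sec:expl}
\subsection{How Far Test Functions Can Go with Ar{\i}kan's Kernel}
The ordering of \cite{alsan} is defined by a family of test functions, and \eqref{eq:three} uses only three of them. With the kernel $F$, there is an exact limit to this approach.

\begin{proposition}
Let $\mathcal F$ be a family of real functions on $[-1,1]$. Suppose that $(F,F,\dots)$ nests $V$ in $W$ whenever $T_f(V)\le T_f(W)$ for all $f\in\mathcal F$. Then, for every such pair, the symmetrized $W$ is less noisy than the symmetrized $V$.
\end{proposition}
\begin{proof}
Let $B$ be the BSC with $|\Delta_B|=\beta<1$. Let $V_t$ use $V$ with probability $t$ and $B$ otherwise, with the choice known to the receiver. Define $W_t$ likewise. Since $T_f$ is affine under such mixtures, $(V_t,W_t)$ satisfies the same inequalities. So $V_t$ is nested in $W_t$, and hence $V_t^+$ is nested in $W_t^+$. Theorem \ref{thm:nec} gives $M(V_t^+)\le M(W_t^+)$.

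The terms of first order in $t$ give $M(B\circledast V)\le M(B\circledast W)$. By \eqref{eq:mmse} in the Appendix, this is
\[
T_{f_\beta}(V)\le T_{f_\beta}(W),\qquad f_\beta(\delta)=\frac{\delta^2}{1-\beta^2\delta^2}.
\]
For a symmetric channel with input bias $\E[(-1)^X]=\beta$, the output law is $q_W(1+\beta\Delta_W)$. The second derivative in $\beta$ of the mutual information, in nats, is therefore $-\E[\Delta_W^2/(1+\beta\Delta_W)]=-T_{f_\beta}(W)$. So the mutual information of $W$ minus that of $V$ is concave in the input law. By van Dijk's criterion \cite{vandijk}, this is equivalent to $W$ being less noisy than $V$.
\end{proof}

The family $\{f_\beta\}$ does nest the information sets, by \cite{sr,sw} applied to the symmetrized channels. It thus defines the weakest ordering of this form for Ar{\i}kan's kernel.

\subsection{The Gain from Changing the Kernel, by an Example}
\begin{example}\normalfont
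Let $W$ be the BSC with $Z(W)=0.02$. Let $V$ mix two BSCs with Bhattacharyya parameters $0.01$ and $0.25$, with probabilities $0.95$ and $0.05$, the choice being known to the receiver. Then
\[
Z(V)=0.022,\qquad1-M(V)=0.00322,\qquad1-M(W)=0.0004 .
\]
Also $1-I(W)<0.0015<1-M(V)\le1-I(V)$. So \eqref{eq:three} holds strictly, and Theorem \ref{thm:suf} gives a kernel that nests $V$ in $W$ exactly.

On the other hand, \eqref{eq:mmse} gives $1-M(V^+)<1.4\cdot10^{-4}$ and $1-M(W^+)>2\cdot10^{-4}$. By Theorem \ref{thm:nec} applied to $(V^+,W^+)$, no scheme that starts with $F$ nests $V$ in $W$. In particular, $W$ is not less noisy than $V$.
\end{example}

The constant function and the three functions that define $M$, $I$ and $Z$ are linearly independent. So the triples $(M,I,Z)$ fill a convex set with nonempty interior, and none of the three conditions follows from the other two.

The dependence on $\gamma$ cannot be removed either. Take $I(V)=I(W)$ with the other two inequalities strict, and erase the output of $V$ with a small probability $t>0$. All three inequalities are then strict. If one scheme nested all these pairs, \eqref{eq:all} would hold at $t=0$ by continuity. The last part of the proof of Theorem \ref{thm:nec} would then give $V\simeq W$, which is false.

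\subsection{The Tightest Erasure Channel Bounds}
Alsan \cite[Theorem 4]{alsan} placed the information set of a symmetric channel between those of the erasure channels of capacities $1-Z(W)$ and $\E|\Delta_W|$. The second value can be lowered to $M(W)$, and no kernel allows a further improvement on either side.

\begin{corollary}
Let $B_c$ be the BEC of capacity $c$. Some scheme nests $B_c$ in $W$ if and only if $c\le1-Z(W)$. Some scheme nests $W$ in $B_c$ if and only if $c\ge M(W)$. In both cases, $(F,F,\dots)$ then nests the pair exactly.
\end{corollary}
\begin{proof}
We have $M(B_c)=1-Z(B_c)=c$. Necessity follows from Theorem \ref{thm:nec}. Under either condition the pair is separated.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Compound Channels}
\begin{corollary}
Let $\cW$ be a finite class of B-DMCs in which inequivalent members have different values of $M$ and different values of $Z$. There is a scheme with
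\[
\limsup_N\frac1N\Bigl|\bigcap_{W\in\cW}\cA_N(W)\Bigr|=\min_{W\in\cW}I(W)
\]
if and only if some $V\in\cW$ satisfies \eqref{eq:three} strictly against every member not equivalent to it.
\end{corollary}
\begin{proof}
Let $V$ minimize the capacity. Since $|\cA_N(V)|/N\to I(V)$, the displayed equality implies that the scheme nests $V$ in every member. Theorem \ref{thm:nec} and the absence of ties give the strict inequalities. For the converse, apply Theorem \ref{thm:suf} with $\gamma$ equal to the smallest gap.
\end{proof}

The same argument shows, with no assumption on ties, that two inequivalent channels of equal capacity lose a positive rate under every scheme.

\subsection{Non-Stationary B-DMCs}
Corollary 3 of \cite{alsan} gives one polar code for all sequences of channels that dominate a fixed channel in the symmetric convex ordering. After one finite preliminary transform, three strict inequalities suffice.

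\begin{theorem}
Let $\cV$ and $\cW$ be nonempty classes of B-DMCs with
\[
\sup_{\cV}M<\inf_{\cW}M,\qquad\sup_{\cV}I<\inf_{\cW}I,\qquad\inf_{\cV}Z>\sup_{\cW}Z .
\]
There is a kernel $G^*$ such that the scheme $(G^*,F,F,\dots)$ gives
\[
\cA_N^{f,\epsilon}(V_1,\dots,V_N)\subseteq\cA_N^{f,\epsilon}(W_1,\dots,W_N)
\]
for all $n\ge1$, $f\in\mathcal F_0$ and $\epsilon\in(0,1)$, and for all sequences $V_t\in\cV$ and $W_t\in\cW$.
\end{theorem}
\begin{proof}
It is enough to find a kernel $G$ whose worst-case labels have total gain greater than $1$. Indeed, the synthetic pairs of $G[n]$ fit the labels propagated from those of $G$, so the worst-case total gain of $G[n]$ is at least $2^n$ times as large. Proposition \ref{prop:class} then gives $G^*$, and the later stages preserve separation.

Choose $\sup_{\cV}I<a<b<\inf_{\cW}I$ and $1-b<\kappa_2<\kappa_1<1-a$. Put $k_j=\lfloor\kappa_j\ell\rfloor$, and draw $G$ uniformly among the kernels of size $\ell$. Over a BSC with noise vector $\xi$, let $S=\xi G^{-1}$. Then
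\[
I(U_1^k;Y)=k-H(S_1^k),\qquad H(U\mid Y,U_1^k)=H(\xi\mid S_1^k).
\]
The map $\xi\mapsto S_1^k$ is a two-universal hash. For crossover probability $p$ and $k=\lfloor\kappa\ell\rfloor$, the mean of $k-H(S_1^k)$ tends to zero if $\kappa<h(p)$ \cite{bbcm}. The mean of $H(\xi\mid S_1^k)$ tends to zero if $\kappa>h(p)$ \cite[Section 6.2]{gallager}. So, for any $\eta\in(0,1)$ and all large $\ell$, some $G$ satisfies
\begin{equation}\label{eq:hash}
I(U_1^{k_1};Y)\le\eta,\qquad H(U\mid Y,U_1^{k_2})\le\eta,
\end{equation}
the first over the BSC of capacity $a$ and the second over the BSC of capacity $b$.

A symmetric B-DMC gives at least as much mutual information as the BSC of the same capacity, for every input law \cite{gnsw}. Replacing one channel use at a time extends this to products of different channels and to arbitrary joint input laws. Hence the second bound in \eqref{eq:hash} holds for all assignments from $\cW$.

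For an assignment from $\cV$, upgrade each channel to capacity $a$ by revealing its input with a suitable probability. This can only increase $I(U_1^{k_1};Y)$, which then equals $\ell a-I(X;Y\mid U_1^{k_1})$. The latter is largest over BSCs. So the first bound holds for all assignments from $\cV$.

By the chain rule and \eqref{eq:basic}, the worst-case labels satisfy $v_i\le2\eta$ for $i\le k_1$, and $w_i\ge1-\sqrt\eta$ for $i>k_2$. Their total gain is at least $k_1-k_2-3\sqrt\eta\,\ell$. This exceeds $1$ for small $\eta$ and large $\ell$.
\end{proof}

Theorem \ref{thm:nec}, applied to constant sequences, shows that the three weak inequalities are necessary. Unlike $G_\gamma$, the kernel $G^*$ need not be a network.

\subsection{Entanglement Assistance in Quantum Polar Codes}
The quantum polar codes of Renes, Dupuis and Renner \cite{rdr} associate two B-DMCs with a Pauli channel: an amplitude channel $A$ and a phase channel $P$. A kernel $G$ acts on $A$ as usual. It acts on $P$ through $G^{-\mathsf T}$, with the decoding order reversed. Write $\widetilde P^s$ for the resulting synthetic channels. Entanglement is consumed at the indices that are bad for both, so its rate is the asymptotic density of
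\[
\mathcal E_N=\{s:Z(A^s)>\tfrac12,\ Z(\widetilde P^s)>\tfrac12\}.
\]

\begin{theorem}
If $M(A)>Z(P)$, $M(P)>Z(A)$ and $I(A)+I(P)>1$, then the powers of some polarizing network have $\mathcal E_N=\emptyset$ for all $n\ge1$. If one of these inequalities is strictly reversed, then $\liminf_N|\mathcal E_N|/N>0$ for the powers of every polarizing kernel.
\end{theorem}
\begin{proof}
The inverse transpose of a composite is the composite of the inverse transposes, and reversing the decoding order reverses the schedule. For $F$, these two changes exchange $\boxplus$ and $\circledast$. By induction, they do so in every formula of every network. Lemma \ref{lem:elem} then shows that the conditions $Z(P)\le v$ and $1-Z(A)\ge w$ propagate according to our label operations.

After $n$ Ar{\i}kan stages, with $N=2^n$, give index $s$ the label $(Z(\widetilde P^s),1-Z(A^s))$. These labels are admissible by Lemma \ref{lem:edge}(d). The first and last gains are at least
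\[
\tfrac12M(A)^N-Z(P)^N\qquad\text{and}\qquad\tfrac12M(P)^N-Z(A)^N,
\]
and the average gain tends to $I(A)+I(P)-1$. For large $n$, apply Lemma \ref{lem:stair} and append one Ar{\i}kan stage. The powers of the resulting polarizing network satisfy $Z(A^s)+Z(\widetilde P^s)\le1$ for all nonempty $s$.

Conversely, suppose the lower limit is zero. As in the proof of Theorem \ref{thm:nec}, $I(A^s)+I(\widetilde P^s)\ge1$ for all $s$, including the empty index. Passing to $G^{-\mathsf T}$ exchanges the $g_i$ with the $h_i$. So the indices of Lemma \ref{lem:edge}(c) give the pairs $(A^{\boxplus D},P^{\circledast D})$ and $(A^{\circledast E},P^{\boxplus E})$ with $D$ and $E$ arbitrarily large. By \eqref{eq:basic} and \eqref{eq:rep}, they force $M(A)\ge Z(P)$ and $M(P)\ge Z(A)$.
\end{proof}

For independent bit and phase flips of probability $p\le1/2$, both channels are the BSC with crossover probability $p$. The threshold is then the root of
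\[
2\sqrt{p(1-p)}=\frac{\sqrt5-1}{2},
\]
namely $p\approx0.1069$. Below it, a fixed kernel achieves zero entanglement rate. Above it, no fixed kernel does, although the net rate $1-2h(p)$ stays positive up to $p\approx0.1100$.

\section{Final Remarks}\label{sec:final}
The question studied here, the parameters $T_f$, and the use of symmetrization in ordering channels come from Alsan \cite{alsan}. The passage from information sets to the capacities in \eqref{eq:all} is the finite-depth argument of \cite{hku}. The series \eqref{eq:series} is familiar from the analysis of parity-check codes \cite{ws}. Erasure-type recursions for $Z$ and for the second moment are also standard; see \cite{arikan,wkp}.

The closest constructions are the universal polar codes of Hassani and Urbanke \cite{hu} and of \c{S}a\c{s}o\u{g}lu and Wang \cite{sw}. Combining unlike indices from different blocks is their idea. They need only a condition on capacity, and their loss in rate tends to zero as the construction grows. We ask instead for a fixed transform with no loss. Theorem \ref{thm:nec} shows that capacity alone cannot give this, and Lemmas \ref{lem:solv} and \ref{lem:stair} show that two more parameters can.

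A recent inequality \cite{sharp} states that, among symmetric channels with a given $Z$, the BEC leaves the most conditional entropy for every binary linear code. It concerns the whole codeword, whereas nesting requires a comparison at each synthetic channel. We do not use it.

Three problems remain open. We have not classified the pairs with $I(V)<I(W)$ and a tie in $M$ or $Z$. The proof of Lemma \ref{lem:solv} passes through an infimum, and gives no explicit bound on the size of $G_\gamma$. Finally, we have not characterized the pairs that Ar{\i}kan's own kernel nests.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:elem}]
Let $\delta_1$ and $\delta_2$ be the independent values of $\Delta_{W_1}$ and $\Delta_{W_2}$. As in \cite{alsan}, the parameter $\Delta$ of $W_1\boxplus W_2$ is $\delta_1\delta_2$. That of $W_1\circledast W_2$ is $(\delta_1\pm\delta_2)/(1\pm\delta_1\delta_2)$ with conditional probability $(1\pm\delta_1\delta_2)/2$, up to sign. Put $b_t=\sqrt{1-\delta_t^2}$.

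The equality in \eqref{eq:minus} is immediate. The inequality follows from
\[
(b_1+b_2-b_1b_2)^2-(1-\delta_1^2\delta_2^2)=2b_1b_2(1-b_1)(1-b_2)\ge0 .
\]
For $W_1\circledast W_2$, we have $\sqrt{1-\Delta^2}=b_1b_2/(1\pm\delta_1\delta_2)$. This gives the equality in \eqref{eq:plus}, and also
\begin{equation}\label{eq:mmse}
1-M(W_1\circledast W_2)=\E\Bigl[\frac{(1-\delta_1^2)(1-\delta_2^2)}{1-\delta_1^2\delta_2^2}\Bigr],
\end{equation}
where $0/0$ is read as $0$. The inequality in \eqref{eq:plus} follows.

For \eqref{eq:rep}, let $Q_t(y)=\sqrt{W_t(y|0)W_t(y|1)}/Z_t$, and let $L_t$ be the log-likelihood ratio of $W_t$. Since the channel is symmetric, $L_t$ has mean zero under $Q_t$. Moreover,
\[
\E_{Q_t}[L_t^2]/8\le\E_{Q_t}[\cosh(L_t/2)]\le1/Z_t\le1/\zeta .
\]
Under the product law $Q$, the sum $L=\sum_tL_t$ therefore satisfies $\E_Q|L|\le\sqrt{8E/\zeta}$. For any channel, $q_W(1-\Delta_W^2)=\sqrt{W(\cdot|0)W(\cdot|1)}/\cosh(L/2)$, where $L$ is its log-likelihood ratio. Hence
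\[
1-M(W_1\circledast\dots\circledast W_E)=\Bigl(\prod_tZ_t\Bigr)\,\E_Q\Bigl[\frac1{\cosh(L/2)}\Bigr]\ge\zeta^E\,\E_Q\bigl[e^{-|L|/2}\bigr].
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\bibitem{ksu} S. B. Korada, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 12, 2010.
\bibitem{alsan} M. Alsan, ``The symmetric convex ordering: A novel partial order for B-DMCs ordering the information sets of polar codes,'' arXiv:1312.3876.
\bibitem{sr} D. Sutter and J. M. Renes, ``Universal polar codes for more capable and less noisy channels and sources,'' arXiv:1312.5990.
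\bibitem{sw} E. \c{S}a\c{s}o\u{g}lu and L. Wang, ``Universal polarization,'' arXiv:1307.7495.
\bibitem{hku} S. H. Hassani, S. B. Korada, and R. Urbanke, ``The compound capacity of polar codes,'' in \emph{Proc. Allerton Conf.}, 2009, arXiv:0907.3291.
\bibitem{rsh} J. M. Renes, D. Sutter, and S. H. Hassani, ``Alignment of polarized sets,'' arXiv:1411.7925.
\bibitem{hu} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' arXiv:1307.7223.
\bibitem{vandijk} M. van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 2, 1997.
\bibitem{bbcm} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, 1995.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{gnsw} Y. Geng, C. Nair, S. Shamai, and Z. V. Wang, ``On broadcast channels with binary inputs and symmetric outputs,'' arXiv:1001.2062.
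\bibitem{rdr} J. M. Renes, F. Dupuis, and R. Renner, ``Efficient polar coding of quantum information,'' \emph{Phys. Rev. Lett.}, vol. 109, 050504, 2012.
\bibitem{ws} G. Wiechman and I. Sason, ``Parity-check density versus performance of binary linear block codes: New bounds and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 2, 2007.
\bibitem{wkp} C.-C. Wang, S. R. Kulkarni, and H. V. Poor, ``Finite-dimensional bounds on $\mathbb Z_m$ and binary LDPC codes with belief propagation decoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 1, 2007.
\bibitem{sharp} ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.
\end{thebibliography}

\end{document}
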